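# Beyond Mini-Batching: Optimal Regret for Expert Advice in Reactive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reactive environment, the reward for following an expert depends on everything the learner has done before. De Farias and Megiddo (2004, 2006) call $\mu$ an achievable $\tau$-value of an expert if following that expert for $n$ rounds, from any history, earns at least $\mu-cn^{-\tau}$ per round in expectation. They showed that such values can be approached and analyzed several exploration schedules. We determine the best possible rate. With $K$ experts, $T$ rounds, $c\ge1$ and $0<\tau\le1$, the minimax regret is

$$\Theta\big(\min\{T,\ (cT)^{1/(1+\tau)}K^{\tau/(1+\tau)}\}\big),$$

with universal constants. This improves polynomially on the rate $T^{(1+\tau)/(1+2\tau)}$ given by mini-batching. The analysis treats an expert's rewards as an improving proxy for its value, adapting the cumulative mismatch certificate of Lu et al. (2026). Its main step is an inequality showing that a one-sided certificate on conditional means also controls the variance, with no Markov or mixing assumption. We obtain matching bounds for every certificate, in expectation and with high probability. We also show that one family of index policies attains every achievable trade-off between certificates, up to a constant.

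## 1 Introduction

Prediction with expert advice usually compares the learner with each expert on the sequence of outcomes that actually occurred. This can mislead when the environment responds to the learner. In a repeated negotiation, for example, a cooperative strategy may look poor in every single round and still be the best one to follow for a long time. De Farias and Megiddo (2004, 2006) therefore measure an expert by the average reward it can recover from an arbitrary history. Their model has no state space, resets or mixing time, and it allows recovery to be polynomially slow.

They proved that the best such value can be attained asymptotically, and they studied the exploration–exploitation trade-off for particular schedules. To our knowledge, the best trade-off available to an arbitrary policy, and even the optimal regret exponent, have remained open. The difficulty is that the definition constrains only expectations, and only from one side. The standard approach follows an expert for a block of $m$ rounds and treats the block average as one noisy sample. Longer blocks then reduce the bias but leave fewer samples.

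We approach the problem through the work of Lu et al. (2026) on multi-fidelity bandits with improving proxies. They bound the cumulative discrepancy between a cheap source and its target, and turn that bound into a correction to the confidence interval for the running average. A capped continuation then gives the source time to improve. An expert in a reactive environment is a source of this kind: its rewards may understate its value at first, and the average shortfall shrinks as it is followed.

What is missing here is a noise assumption. We show that the certificate supplies one. Because it also holds from every time *inside* a block, a block can have large variance only if its expected reward exceeds the certified value by a corresponding amount. The two effects cancel in an exponential moment. After $n$ rounds, the usual confidence radius $\sqrt{m/n}$ can therefore be replaced by $m/n$, and this gives the optimal rate.

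**Contributions.**

1. In Section 3, we express achievable values through a general cumulative mismatch certificate, required of only one expert.
2. In Section 4, we give a confidence bound that uses only this certificate, and derive the Continuation Allowance Index (CAI) policy.
3. In Section 5, we determine the minimax regret for every certificate, in expectation and with high probability. We also prove that every policy is matched, up to a constant and for all certificates at once, by CAI with a single block length.
4. In Section 6, we give examples, including the two-state environments behind the lower bounds. Appendix C adds gap-dependent upper and lower bounds.

## 2 Related Work

**Learning in reactive environments.** The closest work is that of de Farias and Megiddo (2004, 2006), whose model we use. Poland and Hutter (2005) treat countable expert classes in reactive problems. Ryabko and Hutter (2008) prove asymptotic learnability under a recovery condition that includes a tail bound. Arora, Dekel and Tewari (2012) obtain $O(T^{2/3})$ policy regret against bounded-memory adversaries by mini-batching. That exponent is optimal in their setting, where an action need not have a fixed value (Dekel et al., 2014). Azar, Lazaric and Brunskill (2013) obtain $\widetilde O(H\sqrt{KT})$ regret against $K$ given policies in a Markov decision process, where $H$ bounds the bias span of the best policy. An achievable value gives no bound on the span, even for $\tau=1$ (Section 6.2).

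**Certificates and concentration.** We take the cumulative certificate, its selected-average form and the idea of capped continuation from Lu et al. (2026), who build on Latypov et al. (2025). Controlling dependent sums through conditional expectations of partial sums is classical (Maxwell and Woodroofe, 2000; Dedecker and Rio, 2000; Peligrad, Utev and Wu, 2007). Those conditions bound norms of the conditional expectations, whereas ours bounds only one side. Integrating the shortfall of the best index to avoid a logarithmic factor follows Audibert and Bubeck (2009). Our lower bounds use a slowly moving two-state chain, as do Jaksch, Ortner and Auer (2010). The study of all achievable trade-offs is in the spirit of Lattimore (2015).

## 3 Problem Setup

There are $K\ge2$ experts. In round $t$ the learner follows an expert $I_t\in[K]$ and receives an observation $O_t$, which includes a reward $X_t\in[0,1]$. An *environment* is an arbitrary probability kernel giving the law of $O_t$ from $I_t$ and the history $(I_1,O_1,\dots,I_{t-1},O_{t-1})$. The experts' own strategies are part of this kernel. A *policy* chooses $I_t$ from the history and independent randomness. We write $\mathbb E_h^k$ for expectation when the interaction continues from history $h$ and expert $k$ is followed in every later round.

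A *certificate* is a nondecreasing function $U:\{1,2,\dots\}\to[1,\infty)$.

**Assumption 3.1 (One-sided mismatch certificate).** There are an expert $k^\star$ and a value $\mu^\star\in[0,1]$ such that, for every $t\ge0$, every possible history $h$ of length $t$, and every $n\ge1$,

$$\mathbb E_h^{k^\star}\Big[\sum_{s=t+1}^{t+n}(\mu^\star-X_s)\Big]\le U(n).\tag{1}$$

We call the sum in (1) a *deficit*. The learner knows neither $k^\star$ nor $\mu^\star$, and nothing is assumed about the other experts. For $U(n)=cn^{1-\tau}$, condition (1) says exactly that $\mu^\star$ is an achievable $\tau$-value with constant $c$.

An *instance* is an environment together with such a pair $(k^\star,\mu^\star)$. Let $\mathcal I(U)$ be the class of instances with certificate $U$. The regret, and the worst-case expected regret of a policy $\pi$, are

$$R(T):=T\mu^\star-\sum_{t=1}^TX_t,\qquad \operatorname{Reg}_T(\pi;U):=\sup_{\mathcal I(U)}\mathbb E\,R(T).$$

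In a *constant instance*, each expert always pays a fixed number and $\mu^\star$ is the largest of these. Constant instances belong to every $\mathcal I(U)$.

Define the *selected-average mismatch bound*

$$B(m):=\min\Big\{1,\ \min_{1\le s\le m}\frac{U(s)}s\Big\}.\tag{2}$$

**Remark 3.2 (Relation to improving proxies).** In Lu et al. (2026), the proxy means form a deterministic sequence, the certificate bounds absolute discrepancies, and the noise is sub-Gaussian. Here the certificate bounds a signed sum in expectation, and the rewards may have arbitrary dependence. In exchange, it applies afresh from every history. This is why (2) can take a minimum over shorter lengths, whereas their bound takes a supremum over longer ones.

## 4 Algorithm

The policy is optimistic and follows experts in blocks. We first give the confidence bound and then derive the index from it.

### 4.1 Confidence bounds

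Consider a finite or infinite sequence of successive disjoint blocks, each of $m$ consecutive rounds. Call the blocks *committed to $k$* if each block's inclusion in the sequence is decided before it begins, and expert $k$ is followed throughout it. The policy may act arbitrarily between blocks.

**Lemma 4.1 (Valid upper confidence bound).** Suppose Assumption 3.1 holds. Fix $m\ge1$, $x>0$ and a sequence of length-$m$ blocks committed to $k^\star$. For $n=jm$, let $\hat\mu(n)$ be the average reward in the first $j$ blocks. With probability at least $1-e^{-x}$, for every $j$ such that block $j$ occurs,

$$\mu^\star\le\hat\mu(n)+7B(m)+\frac{2mx}{n}.\tag{3}$$

The term $7B(m)$ is the mismatch correction. Applying Azuma's inequality to the block averages would give a last term of order $\sqrt{mx/n}$.

### 4.2 Expert selection with bounded continuation

Give expert $k$ a block length $m_k$, and fix $L\ge1$. Let $N_k$ be the number of rounds in which $k$ has been followed and $G_k$ its total reward in those rounds. Its index is

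$$J_k:=\frac{G_k+2Lm_k}{N_k},\qquad J_k:=+\infty\ \text{ if }N_k=0.\tag{4}$$

This is the right side of (3) without the mismatch correction, which will appear only in the analysis. The amount $2Lm_k$ is a continuation allowance. An expert remains eligible until its total shortfall against the best competing index exceeds that amount.

**Algorithm 1: Continuation Allowance Index (CAI)**

> **Input:** block lengths $m_1,\dots,m_K\in\{1,2,4,\dots\}$ and $L\ge1$.
>
> 1. Set $G_k=N_k=0$ for all $k$.
> 2. Select an expert $k$ maximizing (4).
> 3. Follow $k$ for $m_k$ rounds. Add the rewards to $G_k$ and add $m_k$ to $N_k$.
> 4. Return to step 2.

The horizon may end inside a block. We write $\mathrm{CAI}_m$ for the policy with $L=1$ and all block lengths equal to $m$.

## 5 Theoretical Result

For a certificate $U$ and $L\ge1$, define

$$\Phi_L(T):=\min\Big\{T,\ \min_{m\ge1}\big[TB(m)+LKm\big]\Big\}.$$

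### 5.1 Main result

**Theorem 5.1 (Regret bound for CAI).** For every certificate $U$, every instance in $\mathcal I(U)$ and every $T$, Algorithm 1 satisfies

$$\mathbb E\,R(T)\le14\,TB(m_{k^\star})+3L\sum_km_k.$$

Moreover, with probability at least $1-e^{-L}$, simultaneously for all $T$,

$$R(T)\le7\,TB(m_{k^\star})+3L\sum_km_k.$$

**Theorem 5.2 (Optimality).** Let $K\ge2$ and $T\ge1$.

(i) For every certificate $U$,

$$\frac{\Phi_1(T)}{128}\le\inf_\pi\operatorname{Reg}_T(\pi;U)\le14\,\Phi_1(T).$$

(ii) Fix $U$ and $\delta\in(0,1/4]$, and put $L=\log(1/\delta)$. With a suitable common block length, CAI satisfies $\mathbb P(R(T)>7\Phi_L(T))\le\delta$ on all of $\mathcal I(U)$. For every policy, some instance in $\mathcal I(U)$ has $\mathbb P(R(T)\ge\Phi_L(T)/160)\ge\delta$.

(iii) For every policy $\pi$ there is a power of two $m$, depending only on $\pi$, $K$ and $T$, such that

$$\operatorname{Reg}_T(\mathrm{CAI}_m;U)\le1280\operatorname{Reg}_T(\pi;U)\qquad\text{for all certificates }U.$$

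Part (iii) covers a learner that does not know the certificate. Whatever compromise a policy makes between fast and slow environments, one block length achieves the same compromise up to a constant.

**Proof sketch.** Let $S$ be the deficit in one block of length $m$. Expanding $S^2$ and applying (1) from each time inside the block gives

$$\mathbb E S^2\le13m^2B(m)-2m\,\mathbb E S.$$

In the second-order bound on $\mathbb E e^{S/(2m)}$, the two terms containing $\mathbb ES$ cancel. This yields Lemma 4.1. Next, let $W$ be the largest amount by which the index of $k^\star$ ever falls below $\mu^\star$. Each expert loses at most $W$ per round, plus its allowance and one block. Applying Lemma 4.1 to all dyadic subdivisions of the blocks gives $\mathbb EW\le14B(m)$. For the lower bounds, we hide an advantage of order $B(\ell)$ behind a rare transition. Ruling it out costs regret of order $\ell$ per expert, and missing it costs order $TB(\ell)$. Full proofs are in Appendix B.

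**Corollary 5.3 (Optimal rate for $\tau$-values).** Let $U(n)=cn^{1-\tau}$ with $c\ge1$ and $0<\tau\le1$, and put $V:=(cT)^{1/(1+\tau)}(LK)^{\tau/(1+\tau)}$. Then

$$\min\{T,V\}\le\Phi_L(T)\le3\min\{T,V\}.$$

In particular, with universal constants,

$$\inf_\pi\operatorname{Reg}_T(\pi;U)=\Theta\Big(\min\big\{T,\ (cT)^{\frac1{1+\tau}}K^{\frac\tau{1+\tau}}\big\}\Big).$$

By Theorem 5.2(ii), for fixed $\tau$ and small $\varepsilon$, the horizon needed to earn average reward $\mu^\star-\varepsilon$ with probability $1-\delta$ is thus of order $Kc^{1/\tau}\varepsilon^{-1-1/\tau}\log(1/\delta)$.

**Corollary 5.4 (Unknown horizon and certificate).** Fix $a\in(0,1)$ and positive weights with $\sum_kw_k\le1$ on a finite or countable set of experts. There is one policy such that, for all $T$, $c\ge1$, $\tau\in(0,1]$ and all instances with certificate $cn^{1-\tau}$,

$$\mathbb E\,R(T)\le\frac{28\,c\,w_{k^\star}^{-\tau}}{1-a\tau}\,T^{1-a\tau}+\frac{12}a\,T^a.$$

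Conversely, fix a finite $K\ge2$. A policy whose worst-case expected regret on constant instances is $O(T^a)$ has $\operatorname{Reg}_T(\pi;cn^{1-\tau})=\Omega(T^{1-a\tau})$ for every fixed $c$ and $\tau$.

The choice $a=1/(1+\tau)$ attains the optimal exponent without knowledge of $T$ or $c$. The converse implies that no policy attains the optimal exponents for two different values of $\tau$.

**Remark 5.5 (Comparison with mini-batching).** The strongest general bound we know from earlier methods comes from applying the reduction of Arora, Dekel and Tewari (2012) to this model. An adversarial bandit algorithm run on blocks of length $m$ has regret $O(cTm^{-\tau}+\sqrt{KTm})$. Optimizing $m$ gives the following dependence on $T$.

| | Mini-batching | Minimax rate |
|---|---|---|
| $\tau=1$ | $T^{2/3}$ | $T^{1/2}$ |
| $\tau=1/2$ | $T^{3/4}$ | $T^{2/3}$ |
| general $\tau$ | $T^{(1+\tau)/(1+2\tau)}$ | $T^{1/(1+\tau)}$ |

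## 6 Examples

### 6.1 A slowly forgiving opponent

Suppose the conditional mean reward for following $k^\star$ in round $t$ is at least

$$\mu^\star-\sum_{j=1}^{t-1}p_j\mathbf 1\{I_{t-j}\ne k^\star\},$$

where $p_j\ge0$ and $\sum_{j\ge i}p_j\le i^{-\tau}$ for all $i$, with $0<\tau<1$. Each past departure from $k^\star$ may be penalized forever, so the memory is unbounded. In round $i$ of an uninterrupted run, only lags $j\ge i$ contribute. Hence (1) holds with $U(n)=n^{1-\tau}/(1-\tau)$.

### 6.2 Rare recovery

Fix $\Delta_2,\dots,\Delta_K\in(0,1/8]$. In the *baseline environment*, expert 1 always pays $1/2$ and expert $j\ge2$ always pays $1/2-\Delta_j$.

For $k\ge2$ and an integer $\ell\ge1$, the *$(k,\ell)$-environment* changes only expert $k$. It has a state $Z_t\in\{0,1\}$ with $Z_1=0$. When $k$ is followed, it pays

$$\tfrac12-\Delta_k+\tfrac12Z_t.$$

Then, with probability $1/\ell$, the state is redrawn from the Bernoulli distribution with mean $4\Delta_k$. In all other cases the state is unchanged. The observation is $O_t=(X_t,Z_{t+1})$, and the baseline always reports state $0$.

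Expert $k$ now has long-run average reward $1/2+\Delta_k$, but the environment looks like the baseline until the first transition. Its expected deficit is at most $2\Delta_k\ell$, although its bias span is $\ell/2$. The span can therefore be arbitrarily large under a fixed certificate.

If state $1$ is relabeled as $k$, all these environments share one finite payoff table. The lower bounds thus hold within the repeated-game model of de Farias and Megiddo.

## 7 Conclusion

A cumulative mismatch certificate that holds from every history controls both the bias and the downward fluctuations of an expert's average reward. This determines the minimax regret for expert advice in reactive environments, including the exponent $1/(1+\tau)$ for $\tau$-values. Up to constants, the choice of an exploration schedule reduces to the choice of one block length.

**Limitations.** The comparator must have a fixed value, and its certificate must hold uniformly over histories. Two-sided certificates define a smaller class, whose minimax regret we do not determine. The constants are not optimized, and we report no experiments.

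## A Notations

| Symbol | Meaning |
|---|---|
| $k^\star,\ \mu^\star$ | Certified expert and its value |
| $U,\ B$ | Cumulative certificate and selected-average mismatch bound |
| $R(T),\ \operatorname{Reg}_T$ | Realized regret and worst-case expected regret |
| $m_k,\ L,\ J_k$ | Block length, confidence parameter and index |
| $N_k(T)$ | Number of rounds up to $T$ in which $k$ is followed |
| $W$ | Largest shortfall of the index of $k^\star$ |
| $\mathbb P_0,\ \mathbb P_k$ | Laws in the baseline and $(k,\ell)$-environments |
| $\eta$ | Transition probability $4\Delta_k/\ell$ from state $0$ to state $1$ |
| $\kappa(\varepsilon)$ | Certification time at resolution $\varepsilon$ |

## B Additional Proof Details

### B.1 Confidence bounds

**Lemma B.1 (Properties of the mismatch bound).** The function $B$ is nonincreasing, $B(1)=1$, and $mB(m)$ is nondecreasing. Under Assumption 3.1, the expected deficit of $k^\star$ over any $n\le m$ consecutive rounds, from any history, is at most $2mB(m)$.

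*Proof.* The first two claims follow from (2) and $U(1)\ge1$. For the third,

$$(m+1)B(m+1)=\min\{(m+1)B(m),\,U(m+1)\}\ge mB(m),$$

because $U(m+1)\ge U(m)\ge mB(m)$.

For the last claim, fix $s\le m$. Split the $n$ rounds into at most $\lceil m/s\rceil\le2m/s$ intervals of length at most $s$. Applying (1) at the start of each interval bounds the expected deficit by $2mU(s)/s$. The deficit is also at most $m$. Take the smallest of these bounds. ∎

**Lemma B.2 (Self-bounding of the second moment).** Let $(\mathcal G_s)_{s=0}^m$ be a filtration and let $D_s$ be $\mathcal G_s$-measurable with $|D_s|\le1$. Put $S_j=\sum_{s=1}^jD_s$. Suppose that, for some $u\ge0$,

$$\mathbb E[S_j-S_i\mid\mathcal G_i]\le u\qquad(0\le i\le j\le m).$$

Then

$$\mathbb E[S_m^2\mid\mathcal G_0]\le m(1+6u)-2m\,\mathbb E[S_m\mid\mathcal G_0],\tag{5}$$

$$\mathbb E\big[e^{S_m/(2m)}\mid\mathcal G_0\big]\le\exp\Big(\frac{1+6u}{4m}\Big).\tag{6}$$

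*Proof.* Write $\mathsf E$ for expectation given $\mathcal G_0$, and set $f_s:=\mathbb E[S_m-S_s\mid\mathcal G_s]$. Since $f_s\le u$ and $u\ge0$, we have $|f_s|\le2u-f_s$. The hypothesis also gives

$$\mathsf Ef_s=\mathsf ES_m-\mathsf ES_s\ge\mathsf ES_m-u.$$

Therefore

$$\mathsf E\big[D_s(S_m-S_s)\big]=\mathsf E[D_sf_s]\le\mathsf E|f_s|\le3u-\mathsf ES_m.$$

Substituting this into $S_m^2=\sum_sD_s^2+2\sum_sD_s(S_m-S_s)$ proves (5).

Since $|S_m/(2m)|\le1/2$ and $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathsf Ee^{S_m/(2m)}\le1+\frac{\mathsf ES_m}{2m}+\frac{m(1+6u)-2m\,\mathsf ES_m}{4m^2}=1+\frac{1+6u}{4m}.$$

This implies (6). ∎

**Proof of Lemma 4.1.** Let $\mathcal F_t$ be generated by the first $t$ rounds and the learner's independent randomness. Let $\sigma_j$ be the number of rounds before block $j$, with $\sigma_j=\infty$ if that block does not occur. These are stopping times, and $\sigma_{j+1}\ge\sigma_j+m$. On $\{\sigma_j<\infty\}$, let $Q_j$ be the deficit in block $j$.

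Given $\mathcal F_{\sigma_j}$, the block is a run of $k^\star$ from the current history. By Lemma B.1, Lemma B.2 applies with $u=2mB(m)$. Since $mB(m)\ge1$,

$$\frac{1+6u}{4m}\le\frac{13}4B(m)\le\frac72B(m).$$

Define

$$Y_j:=\exp\Big(\frac{Q_j-7mB(m)}{2m}\Big)$$

if block $j$ occurs, and $Y_j:=1$ otherwise. By (6), $\mathbb E[Y_j\mid\mathcal F_{\sigma_j}]\le1$. Also, $Y_j$ is $\mathcal F_{\sigma_{j+1}}$-measurable. Hence $\prod_{i\le j}Y_i$ is a nonnegative supermartingale starting at $1$.

By Ville's inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. Outside that event,

$$\sum_{i\le j}Q_i\le7jmB(m)+2mx$$

for every block $j$ that occurs. Dividing by $n=jm$ gives (3). ∎

### B.2 The upper bound

**Proof of Theorem 5.1.** Let the algorithm run forever, and write $m=m_{k^\star}$. Let $\hat\mu(n)$ be the average reward in the first $n$ rounds spent on $k^\star$. Define

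$$W:=\max\Big\{0,\ \sup_n\Big[\mu^\star-\hat\mu(n)-\frac{2Lm}n\Big]\Big\},$$

where $n$ ranges over the positive multiples of $m$ reached by $N_{k^\star}$. Then $0\le W\le1$, and $J_{k^\star}\ge\mu^\star-W$ at every selection.

*A pathwise bound.* Fix $T$ and an expert $k$ used by round $T$. Consider the last block of $k$ that begins by round $T$, and let $N_k,G_k$ be the statistics just before it. If $N_k>0$, the selection rule gives $J_k\ge\mu^\star-W$, that is,

$$\mu^\star N_k-G_k\le WN_k+2Lm_k.$$

This also holds if $N_k=0$. The part of the last block up to round $T$ adds at most $m_k$ to the regret. Summing over experts and using $\sum_kN_k\le T$ and $L\ge1$,

$$R(T)\le TW+3L\sum_km_k\qquad\text{for all }T.\tag{7}$$

*The tail of $W$.* Let $0\le i\le\log_2m$ be an integer and put $m'=m/2^i$. Subdivide each block of $k^\star$ into blocks of length $m'$. These are again committed to $k^\star$. Apply Lemma 4.1 to them with $x=2^iL$, so that $2m'x=2Lm$. It gives

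$$\mathbb P\big(W>7B(m')\big)\le e^{-2^iL}.$$

Lemma B.1 gives $B(m')\le2^iB(m)$, so

$$\mathbb P\big(W>7\cdot2^iB(m)\big)\le e^{-2^iL}.\tag{8}$$

For $i>\log_2m$ the threshold in (8) exceeds $1$, so (8) holds for all $i\ge0$.

The case $i=0$, together with (7), proves the high-probability bound. Integrating (8),

$$\mathbb EW\le7B(m)\Big(1+\sum_{i\ge0}2^ie^{-2^i}\Big)\le14B(m),$$

since $\sum_{j\ge1}je^{-j}=e/(e-1)^2<1$. Taking expectations in (7) finishes the proof. ∎

### B.3 The lower bounds

Fix a policy and consider the environments of Section 6.2.

**Lemma B.3 (Rare-recovery instances).** Fix $k\ge2$ and $\ell\ge1$. Write $\Delta=\Delta_k$ and $\eta=4\Delta/\ell\le1/2$, and suppose $2\Delta\le B(\ell)$.

(a) With $k^\star=k$ and $\mu^\star=1/2+\Delta$, the $(k,\ell)$-environment belongs to $\mathcal I(U)$.

(b) In that instance, $\mathbb E_kR(T)\ge\Delta\,\mathbb E_k[T-N_k(T)]$.

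(c) Let $F:=\{Z_1=\dots=Z_{T+1}=0\}$. For every event $A$ determined by the first $T$ rounds,

$$\mathbb P_k(A\cap F)=\mathbb E_0\big[\mathbf 1_A(1-\eta)^{N_k(T)}\big].$$

*Proof.* (a) A round spent on $k$ has deficit $2\Delta-Z_t/2$. From state $z$, the expected deficit in round $i$ of a run is $(2\Delta-z/2)(1-1/\ell)^{i-1}$. With $s=\min\{n,\ell\}$, the sum over $n$ rounds is at most

$$2\Delta s\le sB(\ell)\le U(s)\le U(n).$$

(b) Given the past and $I_t$, the mean of $Z_{t+1}-Z_t$ is $\mathbf 1\{I_t=k\}(4\Delta-Z_t)/\ell$. Therefore

$$\mathbb E_k\sum_{t\le T:\,I_t=k}(\mu^\star-X_t)=\frac\ell2\,\mathbb E_k[Z_{T+1}-Z_1]\ge0.$$

Every other round contributes at least $\Delta$ to the regret.

(c) While the state is $0$, the two environments give the same observations, so the policy has the same action probabilities. Each use of $k$ keeps the state at $0$ with probability $1-\eta$ under $\mathbb P_k$ and with probability $1$ under $\mathbb P_0$. Multiply these factors along each history and sum over the histories in $A\cap F$. ∎

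**Proposition B.4 (Exploration trade-off).** Let $r$ be the supremum of $\mathbb E R(T)$ under $\pi$ over constant instances, and put $\ell:=\max\{1,\lceil16r/(K-1)\rceil\}$. For every certificate $U$,

$$\operatorname{Reg}_T(\pi;U)\ge\frac{TB(\ell)}{64}.$$

If $\ell\ge2$, then also $\operatorname{Reg}_T(\pi;U)\ge K\ell/64$.

*Proof.* Constant instances belong to $\mathcal I(U)$, so $\operatorname{Reg}_T(\pi;U)\ge r$. If $\ell\ge2$, then $r>(K-1)(\ell-1)/16\ge K\ell/64$. This proves the second claim.

For the first, set all gaps equal to $\Delta:=B(\ell)/8$. If $r>\Delta T/4$, the claim is immediate, so assume $r\le\Delta T/4$. In the baseline, $R(T)=\Delta\sum_{k\ge2}N_k(T)$. Since also $r\le(K-1)\ell/16$, some $k\ge2$ satisfies

$$\mathbb E_0N_k(T)\le\frac r{\Delta(K-1)}\le\min\Big\{\frac1{4\eta},\frac T4\Big\}.$$

Let $A:=\{N_k(T)\le\min\{1/(2\eta),T/2\}\}$. Markov's inequality gives $\mathbb P_0(A)\ge1/2$. On $A$,

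$$(1-\eta)^{N_k(T)}\ge1-\eta N_k(T)\ge\tfrac12.$$

Lemma B.3(c) gives $\mathbb P_k(A)\ge1/4$. By parts (a) and (b),

$$\operatorname{Reg}_T(\pi;U)\ge\Delta\cdot\frac T2\cdot\frac14=\frac{TB(\ell)}{64}.\qquad∎$$

**Proof of Theorem 5.2.** *Upper bounds in (i) and (ii).* For an integer $\ell\ge1$, use as common block length the least power of two $m\ge\ell$. Then $m<2\ell$ and $B(m)\le B(\ell)$. Theorem 5.1 gives

$$\mathbb ER(T)\le14\,TB(\ell)+6LK\ell,\tag{9}$$

and $R(T)\le7TB(\ell)+6LK\ell$ with probability at least $1-e^{-L}$. Choose $\ell$ to minimize $TB(\ell)+LK\ell$, with $L=1$ for (i), and use $R(T)\le T$.

*Lower bound in (i), and (iii).* Fix $\pi$ and take $\ell$ from Proposition B.4. It does not depend on $U$. Write $\rho=\operatorname{Reg}_T(\pi;U)$.

If $\ell=1$, then $T\le64\rho$. Both claims follow, because $\Phi_1(T)$ and the regret of every policy are at most $T$.

If $\ell\ge2$, then $TB(\ell)\le64\rho$ and $K\ell\le64\rho$. Hence $\Phi_1(T)\le128\rho$. For the least power of two $m\ge\ell$, inequality (9) gives $\operatorname{Reg}_T(\mathrm{CAI}_m;U)\le20\cdot64\rho=1280\rho$.

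*Lower bound in (ii).* Let $\ell$ be the least positive integer with $LK\ell\ge TB(\ell)$. If $\ell\ge2$, Lemma B.1 and minimality give

$$TB(\ell)\ge\tfrac12TB(\ell-1)>\tfrac12LK(\ell-1)\ge\tfrac14LK\ell.$$

Thus $\Phi_L(T)\le5TB(\ell)$. This also holds if $\ell=1$, since $B(1)=1$.

Set all gaps equal to $\Delta:=B(\ell)/8$, and put $q:=(K-1)\ell L/16$. Then

$$\min\{q,\Delta T\}\ge\frac{TB(\ell)}{32}\ge\frac{\Phi_L(T)}{160}.$$

If $\mathbb P_0(R(T)\ge q)\ge1/2$, the baseline is the required instance. Otherwise, with $\mathbb P_0$-probability more than $1/2$,

$$\frac1{K-1}\sum_{k\ge2}N_k(T)<\frac{q}{\Delta(K-1)}=\frac L{4\eta}.$$

On this event, Jensen's inequality and $1-\eta\ge e^{-2\eta}$ give

$$\frac1{K-1}\sum_{k\ge2}(1-\eta)^{N_k(T)}\ge e^{-L/2}=\sqrt\delta.$$

By Lemma B.3(c), some $k$ has $\mathbb P_k(F)>\sqrt\delta/2\ge\delta$. On $F$ every reward is at most $1/2$, so $R(T)\ge\Delta T$. This instance lies in $\mathcal I(U)$ by Lemma B.3(a). ∎

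### B.4 The corollaries

**Proof of Corollary 5.3.** Here $B(m)=\min\{1,cm^{-\tau}\}$. Put $y:=(cT/(LK))^{1/(1+\tau)}$, so that $V=LKy=cTy^{-\tau}$.

If $m\ge y$, then $LKm\ge V$. If $m<y$, then $TB(m)\ge\min\{T,V\}$. This proves the lower bound on $\Phi_L(T)$.

If $y\ge1$, the choice $m=\lceil y\rceil\le2y$ gives $\Phi_L(T)\le\min\{T,3V\}$. If $y<1$, then $V>T\ge\Phi_L(T)$. The last claim follows from Theorem 5.2(i). ∎

**Proof of Corollary 5.4.** Use epochs $i=0,1,\dots$ of length $2^i$. In epoch $i$, call $k$ active if $w_k2^{ai}\ge1$. There are finitely many active experts. Restart CAI on them with $L=1$ and with $m_k$ the least power of two at least $w_k2^{ai}$. If none is active, follow any expert. The block lengths sum to at most $2\cdot2^{ai}$.

The certificate holds from the history at which the epoch starts. If $k^\star$ is active, Theorem 5.1, whose proof also covers a single expert, bounds the expected regret over any initial part of the epoch by

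$$14\,c\,w_{k^\star}^{-\tau}\,2^{(1-a\tau)i}+6\cdot2^{ai}.$$

If $k^\star$ is inactive, the first term exceeds $2^i$, so the bound still holds. Only epochs with $2^i\le T$ begin by round $T$. For $0<b\le1$,

$$\sum_{i:\,2^i\le T}2^{bi}\le\frac{T^b}{1-2^{-b}}\le\frac{2T^b}b.$$

Summing over epochs proves the upper bound. For the converse, Proposition B.4 has $\ell=O(T^a)$, so $TB(\ell)=\Omega(T^{1-a\tau})$. ∎

## C A complementary doubling scheme with gap-dependent guarantees

The main text assumes nothing about the experts other than $k^\star$. If they have certificates from above, each needs to be followed only logarithmically often. Define the *certification time*

$$\kappa(\varepsilon):=\min\{n\ge1:B(n)\le\varepsilon\}.$$

In this appendix $U$ is known and $B(n)\to0$, so $\kappa(\varepsilon)$ is finite for every $\varepsilon>0$.

**Assumption C.1 (Certified gaps).** For each $k\ne k^\star$ there is $\Delta_k\in(0,\mu^\star]$ such that, for every possible history $h$ of length $t$ and every $n\ge1$,

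$$\mathbb E_h^k\sum_{s=t+1}^{t+n}(X_s-\mu^\star+\Delta_k)\le U(n).$$

For a horizon $T\ge2$, set $x:=2\log T$. For $n$ a power of two, define

$$\operatorname{rad}(n):=\min_{s\in\{1,2,4,\dots,n\}}\Big[7B(s)+\frac{2sx}n\Big].$$

**Algorithm 2: Doubling scheme**

> 1. Give every expert index $+\infty$.
> 2. Select an expert with the largest index. If it has been selected $j$ times before, follow it for a run of $2^j$ rounds.
> 3. Replace its index by the average reward of this run plus $\operatorname{rad}(2^j)$, and return to step 2.

**Theorem C.2 (Gap-dependent bounds).**

(i) Under Assumptions 3.1 and C.1, Algorithm 2 satisfies, for each $k\ne k^\star$,

$$\mathbb EN_k(T)\le\frac{128\,\kappa(\Delta_k/28)\log T}{\Delta_k}+2.$$

(ii) Suppose a sequence of policies, indexed by $T$, has $\mathbb E[T-N_{k^\star}(T)]=o(\sqrt T)$ on every instance satisfying both assumptions. Then, in the baseline environment of Section 6.2, for each $k\ge2$,

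$$\liminf_{T\to\infty}\frac{\mathbb E_0N_k(T)}{\log T}\ge\frac{\kappa(2\Delta_k)}{32\Delta_k}.$$

For $U(n)=cn^{1-\tau}$ and fixed $\tau$, both bounds on $\mathbb EN_k(T)$ are of order $c^{1/\tau}\Delta_k^{-1-1/\tau}\log T$.

*Proof.* (i) Let any run in progress at round $T$ finish. A run of length $2^j$ can begin by round $T$ only if $2^j\le T$. Each expert therefore has at most $1+\log_2T\le T$ relevant runs.

Apply Lemma 4.1 separately to each such run of $k^\star$, using the deterministic block length $s$ that attains the minimum in $\operatorname{rad}$. Apply it also to each run of $k$, with rewards $1-X_t$ and value $1-\mu^\star+\Delta_k$. These satisfy (1) by Assumption C.1. Each application fails with probability at most $T^{-2}$. So, outside an event of probability at most $2/T$, the following hold up to round $T$:

- The index of $k^\star$ is at least $\mu^\star$.
- After a run of length $n$, the index of $k$ is at most $\mu^\star-\Delta_k+2\operatorname{rad}(n)$.

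Let $s$ be the least power of two at least $\kappa(\Delta_k/28)$, so that $7B(s)\le\Delta_k/4$. If $n>8sx/\Delta_k$, then $n\ge s$ and $\operatorname{rad}(n)<\Delta_k/2$. After a run of such a length, $k$ is not selected again by round $T$.

If the last run of $k$ has length $2^j$ with $j\ge1$, it follows that $2^{j-1}\le8sx/\Delta_k$. Hence

$$N_k(T)<2^{j+1}\le\frac{32sx}{\Delta_k}\le\frac{128\,\kappa(\Delta_k/28)\log T}{\Delta_k}.$$

The final bound also holds if $k$ has at most one run. The failure event adds at most $2$ to the expectation.

(ii) We use the change-of-measure argument of Lai and Robbins (1985). Put $\ell:=\kappa(2\Delta_k)-1$. Since $B(1)=1>2\Delta_k$, we have $\ell\ge\kappa(2\Delta_k)/2\ge1$ and $B(\ell)>2\Delta_k$. The $(k,\ell)$-environment satisfies Assumption 3.1 by Lemma B.3(a). It satisfies Assumption C.1 because the other experts pay constants below $\mu^\star$.

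Let $n_0:=\log T/(4\eta)$. For large $T$, Lemma B.3(c), the bound $1-\eta\ge e^{-2\eta}$ and Markov's inequality give

$$\mathbb P_0(N_k(T)\le n_0)\le\sqrt T\,\mathbb P_k(N_k(T)\le n_0)\le\sqrt T\,\frac{\mathbb E_k[T-N_k(T)]}{T-n_0}\longrightarrow0.$$

The limit inferior is therefore at least

$$\frac1{4\eta}=\frac{\ell}{16\Delta_k}\ge\frac{\kappa(2\Delta_k)}{32\Delta_k}.\qquad∎$$
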